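# Optimal convergence rates of Runge-Kutta schemes for a parabolic optimal control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the terminal state of a parabolic optimal control problem can be computed with $S$ Runge-Kutta stages in total. The time mesh and the schemes are arbitrary, provided that discretization and optimization commute. The problem is linear-quadratic, with a nonnegative self-adjoint operator $A$, the identity as control operator, and terminal observation. Only time is discretized.

Consider the worst case over all such $A$ and all data in the unit ball of $D((I+A)^{\gamma-1})$, $\gamma\ge1$. The smallest possible error has the exact order $S^{-\gamma/2}\exp(-\pi\sqrt{2\gamma S})$ for algebraically stable schemes and $S^{-\gamma/2}\exp(-2\pi\sqrt{\gamma S})$ for schemes with positive weights. If one weight may be negative, the solution of the discrete optimality system can converge geometrically.

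Up to powers of $S$, the two root-exponential rates with $\gamma=7/4$ are optimal even for a single problem: the Neumann heat equation on $(0,1)$ with zero initial value and desired state $y_D(x)=x$.

## 1 Introduction

The new result of this paper is a sharp accuracy barrier for Runge-Kutta discretizations with positive weights of a parabolic optimal control problem. Positive weights make the discrete problem convex, and the usual collocation schemes all have them. We show that they also rule out geometric convergence, however high the order and however fine the grading of the mesh.

We study the problem
$$
\min\ \frac12\|y(1)-y_D\|_H^2+\frac\nu2\int_0^1\|u\|_H^2\,dt,\qquad y_t+Ay=u,\qquad y(0)=v. \tag{1}
$$
Here $\nu>0$, and $A\ge0$ is a self-adjoint operator in a Hilbert space $H$ with an orthonormal basis of eigenvectors. This is the problem of Flaig [5], with final time one and with the identity as mass and control operator.

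The order conditions for Runge-Kutta schemes in optimal control are due to Hager [9] and Bonnans and Laurent-Varin [3]. Flaig [5] verified them for Gauss, Radau and Lobatto schemes up to order six. He observed these orders for data consisting of one eigenfunction, and left higher orders and weaker regularity assumptions for future work. Lang and Schmitt [13] observed order reduction for a boundary control problem.

For uncontrolled parabolic equations, $hp$ time stepping converges root-exponentially, see Schötzau and Schwab [15]. Rational approximation of $e^{-A}$ converges geometrically, and the best rate was found by Gonchar and Rakhmanov [7]. Grubišić, Lazar, Nakić and Tautenhahn [8] use rational approximation of a closed solution formula for problems with control in the initial value. We know of no earlier lower bound for (1) that covers all meshes and all schemes with positive weights.

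Let $\alpha\ge0$ and $\gamma=1+\alpha$. We measure the error of the terminal state in the worst case over all $A$ and all data with $\|(I+A)^\alpha v\|_H\le1$ and $\|(I+A)^\alpha y_D\|_H\le1$. With $S$ stages in total, the smallest possible error is as follows.

| Class of schemes | Smallest worst-case error | Theorems |
|---|---|---|
| algebraically stable | $\asymp S^{-\gamma/2}\exp(-\pi\sqrt{2\gamma S})$ | 3.3, 3.7 |
| positive weights | $\asymp S^{-\gamma/2}\exp(-2\pi\sqrt{\gamma S})$ | 3.3, 3.7 |
| nonzero weights | $\le(9.289\ldots+o(1))^{-S}$, with equality for $\alpha=0$ | 3.10 |

The reason for the barrier is simple. The discrete controllability Gramian is a rational function $G$ of the eigenvalue $\lambda$, and it has to be close to $1/(2\lambda)$ for large $\lambda>0$. With positive weights $G$ is a sum of squares. It therefore stays away from $1/(2\lambda)$ on the *negative* half-axis. Although $A$ has no spectrum there, this constraint limits the accuracy on the positive half-axis.

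To quantify the effect we use the integral inequality from Newman's work on $|x|$ [14]. The matching schemes are built with Ganelius' products [6]. Squares of products of this form also govern the ADI iteration for Lyapunov equations, which Bertram and Faßbender [2] relate to Runge-Kutta schemes.

Section 2 reduces the discretization to two rational functions. Section 3 contains the lower bounds and the constructions, and Section 4 treats the heat equation. One technical proof is given in the appendix.

## 2 Time discretizations

We write $f\lesssim g$ if $f\le Cg$ with a constant that depends only on $\alpha$ and $\nu$, and $f\asymp g$ if $f\lesssim g\lesssim f$. The vector of ones is $\mathbf 1$. Polynomials and rational functions have real coefficients.

### 2.1 Runge-Kutta schemes on arbitrary meshes

Take any mesh $0=t_0<\dots<t_N=1$ with step sizes $\tau_k$. On step $k$ take any real Runge-Kutta scheme $(a^{(k)},b^{(k)})$ whose weights are nonzero and sum to one.

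Together the steps form a single step of length one of a scheme $(a,b)$, whose stages are all the stages of the discretization. Its weights are the $\tau_kb^{(k)}$. Its matrix is block lower triangular, with diagonal blocks $\tau_ka^{(k)}$ and blocks $\tau_l\mathbf 1b^{(l)T}$ in the positions $(k,l)$, $l<k$.

Discretization and optimization commute when the adjoint equation $p_t=Ap$ is discretized with the weights $b_i$ and the coefficients $\hat a_{ij}=b_j-b_ja_{ji}/b_i$, see [9, 5]. This formula is compatible with the composition of steps. The discrete optimality system is therefore
$$
\begin{aligned}
Y_i&=v+\sum_j a_{ij}(P_j/\nu-AY_j),& y_N&=v+\sum_i b_i(P_i/\nu-AY_i),\\
P_i&=p_0+\sum_j\hat a_{ij}AP_j,& p_N&=p_0+\sum_i b_iAP_i=y_D-y_N .
\end{aligned}\tag{2}
$$
If a weight is negative, the discrete control cost is indefinite. The discrete solution is then still defined by (2), as for the SDIRK scheme in [5].

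A scheme is *algebraically stable* [4] if its weights are positive and
$$
M=\operatorname{diag}(b)a+a^T\operatorname{diag}(b)-bb^T
$$
is positive semidefinite. For a composition, $M$ is block diagonal with blocks $\tau_k^2M^{(k)}$. Hence algebraic stability, like positivity of the weights, passes from the single steps to $(a,b)$. From now on a discretization is identified with its composite scheme.

### 2.2 Stability function and Gramian

Define
$$
w(z)=(I+za^T)^{-1}b,\quad \varphi(z)=\mathbf 1^Tw(z),\quad R(z)=1-z\varphi(z),\quad G(z)=\sum_i\frac{w_i(z)^2}{b_i}.
$$
We call $R$ the stability function, with the sign chosen so that $R(z)\approx e^{-z}$, and $G$ the Gramian.

System (2) decouples in the eigenbasis of $A$. For an eigenvalue $\lambda$, the adjoint equations give $b_iP_i=w_i(\lambda)p_N$. The state equations then give $y_N=R(\lambda)v+G(\lambda)p_N/\nu$. The continuous problem is solved in the same way, and
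$$
p_N=\frac{\nu\,(y_D-R(\lambda)v)}{\nu+G(\lambda)},\qquad
p(1)=\frac{\nu\,(y_D-e^{-\lambda}v)}{\nu+G_*(\lambda)},\qquad
G_*(\lambda)=\frac{1-e^{-2\lambda}}{2\lambda}.
$$

Our error is $\|y_N-y(1)\|_H=\|p_N-p(1)\|_H$, evaluated in the eigenbasis. It is set to $\infty$ if $I+\lambda a$ is singular or $\nu+G(\lambda)=0$ at some eigenvalue. A lower bound for this error is also one for the maximum error over all mesh points.

The coefficients of $p_N-p(1)$ are $\Delta_1y_D-\Delta_2v$, where
$$
\Delta_1=\frac{\nu}{\nu+G}-\frac{\nu}{\nu+G_*},\qquad
\Delta_2=\frac{\nu\,(R-e^{-\lambda})}{\nu+G}+e^{-\lambda}\Delta_1. \tag{3}
$$
Since $0<G_*\le1$ on $[0,\infty)$, we have
$$
|\Delta_1|\gtrsim\min\{1,|G-G_*|\}. \tag{4}
$$

Let $\operatorname{err}_\alpha(a,b)$ be the supremum of the error over all $H$ and $A$ and all data with $\|(I+A)^\alpha v\|_H\le1$ and $\|(I+A)^\alpha y_D\|_H\le1$. The choice $H=\mathbb R$ shows that
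$$
\operatorname{err}_\alpha\ge(1+\lambda)^{-\alpha}\max\{|\Delta_1(\lambda)|,|\Delta_2(\lambda)|\},\qquad\lambda\ge0. \tag{5}
$$
Conversely, if $I+\lambda a$ is invertible and $G(\lambda)\ge-\nu/2$ for all $\lambda\ge0$, then (3) gives
$$
\operatorname{err}_\alpha\lesssim\sup_{\lambda\ge0}\,(1+\lambda)^{-\alpha}\big(|G(\lambda)-G_*(\lambda)|+|R(\lambda)-e^{-\lambda}|\big). \tag{6}
$$

We also need a form of the identity that underlies algebraic stability [4]. Put $V(z)=\operatorname{diag}(b)^{-1}w(z)$. From $w(\zeta)=b-\zeta a^Tw(\zeta)$ we get
$$
V(z)^Tw(\zeta)=\varphi(z)-\zeta\,V(z)^Ta^T\operatorname{diag}(b)V(\zeta).
$$
The left side is symmetric in $z$ and $\zeta$. Multiply by $z$ and add the same equation with $z$ and $\zeta$ exchanged. This yields
$$
1-(z+\zeta)V(z)^Tw(\zeta)=R(z)R(\zeta)+z\zeta\,V(z)^TMV(\zeta). \tag{7}
$$

## 3 Optimal convergence rates of the Runge-Kutta discretizations

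We treat two classes together. *Class $\kappa=1$* consists of the algebraically stable schemes, and *class $\kappa=2$* of all schemes with positive weights. Throughout,
$$
\gamma=1+\alpha,\qquad \sigma=\pi\sqrt{2\kappa\gamma S}.
$$

### 3.1 Lower bounds

Put $D(z)=1-2zG(z)$. The exact counterpart of $D$ is $e^{-2z}$. The first lemma limits how small $D$ can be on the positive half-axis.

**Lemma 3.1.** *Every scheme of class $\kappa$ with at most $S$ stages satisfies*
$$
\int_0^\infty\log^+\frac1{|D(\lambda)|}\,\frac{d\lambda}\lambda\le\kappa\pi^2S .
$$

*Proof.* For every $\zeta\in\mathbb C$ we have Newman's inequality [14],
$$
\int_0^\infty\left|\log\left|\frac{\lambda+\zeta}{\lambda-\zeta}\right|\right|\frac{d\lambda}\lambda\le\frac{\pi^2}2 .
$$
Indeed, for fixed $|\zeta|>0$ the integrand is largest when $\zeta$ is real, and then the integral equals $\pi^2/2$.

By Cramer's rule, the numerator and denominator of $D$ have degree at most $2S$. Summing over their linear factors gives
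$$
\int_0^\infty\left|\log\left|\frac{D(-\lambda)}{D(\lambda)}\right|\right|\frac{d\lambda}\lambda\le2\pi^2S .
$$

If the weights are positive, then $G\ge0$ on the whole real line. So $D(-\lambda)\ge1$ for $\lambda>0$, and the claim follows for $\kappa=2$.

If $M\ge0$, the right side of (7) is a positive semidefinite kernel for real $z,\zeta$. It equals $D(z)$ for $\zeta=z$ and $1$ for $\zeta=-z$. The Cauchy-Schwarz inequality gives $D(\lambda)D(-\lambda)\ge1$. Thus $D(\lambda)^{-2}\le D(-\lambda)/D(\lambda)$, and the claim follows for $\kappa=1$. ∎

**Lemma 3.2.** *For a scheme as in Lemma 3.1, let $L\ge\sigma+2\gamma$ and $U=Le^{\sigma/\gamma+2}$. Then the set*
$$
\mathcal I=\{\lambda\in[L,U]:\ |D(\lambda)|>(\lambda/U)^\gamma\}
$$
*satisfies $\int_{\mathcal I}d\lambda/\lambda\ge2$. At every $\lambda\in\mathcal I$ where $I+\lambda a$ is invertible, $|\Delta_1(\lambda)|\gtrsim\lambda^\alpha U^{-\gamma}$.*

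*Proof.* Let $\mu$ be the measure of $[L,U]\setminus\mathcal I$ with respect to $d\lambda/\lambda$. On this set $\log(1/|D|)\ge\gamma\log(U/\lambda)$, and the integral of the right side over it is at least $\gamma\mu^2/2$. Lemma 3.1 gives $\gamma\mu^2/2\le\kappa\pi^2S$, that is, $\mu\le\sigma/\gamma$. This proves the first claim.

For $\lambda\ge L$ we have $e^{-2\lambda}\le\frac12e^{-\sigma-2\gamma}=\frac12(L/U)^\gamma$. Hence on $\mathcal I$
$$
|G-G_*|=\frac{|D-e^{-2\lambda}|}{2\lambda}\ge\frac{\lambda^\alpha}{4U^\gamma}.
$$
The right side is at most one, so (4) gives the second claim. ∎

**Theorem 3.3.** *Every discretization of class $\kappa$ with at most $S$ stages in total satisfies*
$$
\operatorname{err}_\alpha\gtrsim S^{-\gamma/2}\exp\big(-\pi\sqrt{2\kappa\gamma S}\big).
$$

*Proof.* We may assume that $\operatorname{err}_\alpha<\infty$. Apply Lemma 3.2 with $L=\sigma+2\gamma\asymp\sqrt S$ and use (5) at a point of $\mathcal I$. This gives $\operatorname{err}_\alpha\gtrsim U^{-\gamma}\asymp S^{-\gamma/2}e^{-\sigma}$. ∎

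**Corollary 3.4.** *The bound holds with $\kappa=1$ for every combination of Gauss, Radau IA, Radau IIA and Lobatto IIIC schemes, of any orders and on any mesh. It holds with $\kappa=2$ if Lobatto IIIA and IIIB schemes are admitted as well.*

*Proof.* The first four families are algebraically stable, and all six have positive weights [11, Sections IV.5 and IV.12]. ∎

### 3.2 Schemes which attain the bounds

We first construct suitable functions $R$ and $G$ and then find a tableau for them. The next lemma performs the second step. Part (a) uses the Lyapunov equation argument for lossless systems, cf. [1]. It is related to the realization of $A$-stable functions by $B$-stable schemes due to Hairer and Türke [10].

**Lemma 3.5.** *Let $Q$ be a polynomial of degree $d\ge1$ with $Q(0)=1$. Let $R=P/Q$ with $\deg P\le d$, $R(0)=1$ and $R'(0)=-1$, and put $\varphi=(1-R)/z$.*

*(a) Suppose that all zeros of $Q$ lie in $\operatorname{Re}z<0$. Let $mQ$ be a polynomial of degree at most $d$, and let*
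$$
R(z)R(-z)+m(z)m(-z)=1. \tag{8}
$$
*Then some algebraically stable scheme with at most $d$ stages has the stability function $R$ and the Gramian $(1-R^2-m^2)/(2z)$.*

*(b) Suppose that $Q$ has no zero in $[0,\infty)$. Let $G=p/Q^2$ with $\deg p\le2d$, $G(0)=1$ and $G\ge\varphi^2$ on $\mathbb R$. For every $\delta>0$, some scheme with $d+1$ stages and positive weights has the stability function $R$ and a Gramian within $\delta$ of $G$ on $[0,\infty)$. Its functions $w_i$ are linearly independent.*

*In both cases $\det(I+za)$ divides $Q$.*

*Proof.* For $k\in\{d,d+1\}$ let $W(z)=(1,z,\dots,z^{k-1})^T/Q(z)$ and $\omega=W(0)$. Then
$$
W(z)=\omega-zKW(z) \tag{9}
$$
with a companion matrix $K$ that satisfies $\det(I+zK)=Q(z)$. Write $\varphi=r^TW$, so that $r^T\omega=1$.

Suppose that $X$ is symmetric and positive semidefinite, that its kernel is $K$-invariant, and that $X\omega=r$. Then $X$ defines an inner product on $\mathbb R^k/\ker X$ in which $\omega$ is a unit vector. Let $s$ be the dimension of this space, and choose an orthonormal basis in which $\omega$ has the coordinates $s^{-1/2}\mathbf 1$. Let $a^T$ be the matrix of $K$ in this basis, and put $b=\mathbf 1/s$.

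By (9), the coordinates of $W(z)$ are $s^{1/2}w(z)$. So the scheme has the stability function $1-z\omega^TXW=R$ and the Gramian $W^TXW$, and $\det(I+za)$ divides $Q$. Since $sM=a+a^T-\mathbf 1\mathbf 1^T/s$, the scheme is algebraically stable if $XK+K^TX-rr^T\ge0$. It remains to choose $X$.

(a) Take $k=d$. By (8) we have $m(0)=0$, so $m=z\mu^TW$ for some vector $\mu$. Also by (8), the numerator of $1-R(z)R(\zeta)-m(z)m(\zeta)$ is divisible by $z+\zeta$. The quotient is symmetric and has degree less than $d$ in each variable. Hence there is a symmetric matrix $X$ with
$$
1-R(z)R(\zeta)-m(z)m(\zeta)=(z+\zeta)W(z)^TXW(\zeta). \tag{10}
$$
Setting $\zeta=0$ gives $X\omega=r$. By (9), the right side of (10) equals
$$
z\varphi(z)+\zeta\varphi(\zeta)-z\zeta\,W(z)^T(XK+K^TX)W(\zeta).
$$
Comparison with the left side gives $XK+K^TX=rr^T+\mu\mu^T$.

The eigenvalues of $K$ have positive real parts, so
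$$
X=\int_0^\infty e^{-tK^T}(rr^T+\mu\mu^T)e^{-tK}\,dt .
$$
Thus $X\ge0$. Its kernel consists of the $x$ with $r^Te^{-tK}x=\mu^Te^{-tK}x=0$ for all $t$, and is $K$-invariant. Setting $\zeta=z$ in (10) gives the stated Gramian.

(b) Take $k=d+1$. The polynomial $(G-\varphi^2)Q^2$ is nonnegative on $\mathbb R$ and vanishes at $0$. It is therefore a sum of two squares of polynomials of degree at most $d$ that vanish at $0$. So $G=\varphi^2+(r_1^TW)^2+(r_2^TW)^2$ with $r_j^T\omega=0$. For $\delta'>0$ the matrix
$$
X=rr^T+r_1r_1^T+r_2r_2^T+\delta'(I-\omega\omega^T)
$$
is positive definite and satisfies $X\omega=r$. As $W$ is bounded on $[0,\infty)$, the Gramian $W^TXW$ is within $\delta$ of $G$ for small $\delta'$. The $w_i$ arise from the components of $W$ by an invertible linear map, so they are independent. ∎

Both constructions start from the following approximation of the exponential. It handles eigenvalues up to size $n$ with $O(n)$ stages.

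**Lemma 3.6.** *For every sufficiently large $n$ there are $Q$, $R$ and $m$ as in Lemma 3.5(a) with $\deg Q\le16n$ and $m(z)=O(z^{n+1})$ at $0$, such that for all $\lambda\ge0$*
$$
|R(\lambda)-e^{-\lambda}|\lesssim e^{-n}\min\{1,\lambda\},\qquad
|m(\lambda)|\le\min\{1,\,e^{-n}(\lambda/n)^n\}. \tag{11}
$$

*Proof.* See Appendix A. ∎

For the larger eigenvalues we use Ganelius' theorem [6], in the form proved for all exponents in [16, Theorem 4.2]. For each $r>0$ there is a constant $C_r$ such that, for every sufficiently large $d$, there are $\theta_1,\dots,\theta_d>0$ with
$$
\max_{0\le t\le1}\ t^r\prod_{k=1}^d\left|\frac{t-\theta_k}{t+\theta_k}\right|\le C_r\,e^{-\pi\sqrt{rd}}. \tag{12}
$$

**Theorem 3.7.** *For $\kappa\in\{1,2\}$, $\alpha\ge0$ and all sufficiently large $S$, some scheme of class $\kappa$ with at most $S$ stages satisfies*
$$
\operatorname{err}_\alpha\lesssim S^{-\gamma/2}\exp\big(-\pi\sqrt{2\kappa\gamma S}\big).
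$$

*Proof.* Put
$$
n=\lceil2\sigma\rceil,\qquad J=\lceil\sigma/\gamma\rceil,\qquad x_*=e^J,\qquad d=S-16n-2J-1.
$$
Then $n\asymp\sqrt S$, $x_*^{-\gamma}\asymp e^{-\sigma}$ and $\sqrt S-\sqrt d\lesssim1$. Take $Q$, $R$ and $m$ from Lemma 3.6. By (11),
$$
\left|\frac{1-R(\lambda)^2}{2\lambda}-G_*(\lambda)\right|\lesssim e^{-n},\qquad\lambda\ge0. \tag{13}
$$

Apply (12) with $r=\gamma/(2\kappa)$ and define
$$
B(x)=\prod_{k=1}^d\frac{1-\theta_kx}{1+\theta_kx}.
$$
Then $B(x)B(-x)=1$ and $|B|\le1$ on $[0,\infty)$. Together with (12) at $t=1/x$, this gives
$$
B(x)^2\lesssim\big(\min\{x,x_*\}/x_*\big)^{\gamma/\kappa},\qquad x\ge1. \tag{14}
$$

Below we write $x=z/n$, or $x=\lambda/n$ on the real axis. We have $e^{-n}\lesssim n^{-\gamma}e^{-\sigma}$. By (6), it therefore suffices to obtain from Lemma 3.5 a scheme with stability function $R$ and
$$
|G(\lambda)-G_*(\lambda)|\lesssim e^{-n}+n^{-\gamma}e^{-\sigma}\lambda^\alpha,\qquad\lambda\ge0. \tag{15}
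$$

*The case $\kappa=1$.* The pair $R(z)$, $m(z)B(x)$ again satisfies (8). Lemma 3.5(a) gives an algebraically stable scheme with at most $16n+d\le S$ stages and
$$
G(z)=\frac{1-R(z)^2}{2z}-\frac{m(z)^2B(x)^2}{2nx}.
$$
For $0<x\le1$ the last fraction is at most $e^{-2n}$ by (11). For $x\ge1$ it is $\lesssim e^{-\sigma}x^\alpha/n$ by (14). With (13) this proves (15).

*The case $\kappa=2$.* Put $\beta=\gamma/2-1$ and
$$
F(x)=x_*^{-\gamma/2}\prod_{j=0}^{J-1}\frac{1+x^2e^{\beta-2j}}{1+x^2e^{-2j}} .
$$
This function is even and positive on $\mathbb R$. The logarithm of the $j$th factor is $O(x^2e^{-2j})$ if $e^j\ge|x|$, and $\beta+O(e^{2j}x^{-2})$ otherwise. Hence $F\lesssim1$ on $[0,1]$, and $F(x)\asymp x_*^{-\gamma/2}\min\{x,x_*\}^\beta$ for $x\ge1$. With (14) and $B(-x)=1/B(x)$ we obtain
$$
F(x)B(x)^2\lesssim e^{-\sigma}x^\alpha,\qquad F(-x)B(-x)^2\gtrsim\frac1x,\qquad x\ge1. \tag{16}
$$

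Let $\Psi(x)=x^{-2n}+C_0F(x)B(x)^2$. For a sufficiently large constant $C_0=C_0(\alpha)$,
$$
\Psi(x)+\frac1{2x}\ge0\quad\text{on }\mathbb R, \tag{17}
$$
away from the poles. This is clear for $x>0$. For $-1\le x<0$ it follows from the term $x^{-2n}$, and for $x\le-1$ from (16). Define
$$
G(z)=\frac{1-R(z)^2}{2z}+\frac{m(z)^2}{n}\Psi(x).
$$

We check the assumptions of Lemma 3.5(b). By Lemma 3.5(a), $G_0=(1-R^2-m^2)/(2z)$ is the Gramian of a scheme with positive weights and stability function $R$. Its weights sum to one, so the Cauchy-Schwarz inequality gives $G_0\ge\varphi^2$ on $\mathbb R$. By (17),
$$
G=G_0+\frac{m^2}n\Big(\Psi+\frac1{2x}\Big)\ge\varphi^2\quad\text{on }\mathbb R.
$$
Since $m=O(z^{n+1})$, the function $G$ is regular at $0$ and $G(0)=1$. It is bounded at infinity. It can be written over the square of the polynomial
$$
Q(z)\prod_{k=1}^d(1+\theta_kx)\prod_{j=0}^{J-1}(1+x^2e^{-2j}),
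$$
which has degree at most $S-1$ and no zero in $[0,\infty)$. So Lemma 3.5(b) applies, and we use it with $\delta=e^{-n}$.

For $x>0$, (11) gives $m^2x^{-2n}\le e^{-2n}$. Moreover $m^2FB^2\lesssim e^{-2n}$ for $0\le x\le1$, and $m^2FB^2\lesssim e^{-\sigma}x^\alpha$ for $x\ge1$ by (16). With (13) this proves (15). ∎

**Remark 3.8.** By Theorems 3.3 and 3.7, the least number of stages with $\operatorname{err}_\alpha\le\varepsilon$ in class $\kappa$ is
$$
(1+o(1))\,\frac{\log^2(1/\varepsilon)}{2\kappa\gamma\pi^2},\qquad\varepsilon\to0.
$$
Algebraic stability thus doubles the number of stages asymptotically. The barrier comes from the optimization. For the uncontrolled equation, Lemmas 3.5(a) and 3.6 give algebraically stable schemes whose error at the final time decays geometrically for all $v\in H$.

### 3.3 Schemes with one negative weight

Two more stages, one of them with a negative weight, turn the Gramian into $(1-R^2)/(2z)$.

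**Lemma 3.9.** *Let $(a,b)$ be a scheme with $s\ge2$ stages, positive weights, $R''(0)=1$ and linearly independent $w_1,\dots,w_s$. Then there is a scheme with $s+2$ stages and exactly one negative weight that has the same $R$, the same $\det(I+za)$, and the Gramian $(1-R^2)/(2z)$.*

*Proof.* Let $Q=\det(I+za)$. The $w_i$ form a basis of $\{p/Q:\deg p<s\}$. We have $V(0)=\mathbf 1$ and $\mathbf 1^TM\mathbf 1=R''(0)-1=0$. So (7) gives
$$
\frac{1-R^2}{2z}-G=\frac z2\,V^TMV=\frac{z^2p}{Q^2},\qquad\deg p\le2s-3 .
$$
Real irreducible factors have degree at most two, so $p$ is a product of two polynomials of degree at most $s-1$. Hence there are $\xi,\eta\in\mathbb R^s$ with
$$
-\frac2{b_1}(\xi^Tw)(\eta^Tw)=\frac p{Q^2}.
$$

Replace stage $1$ by three stages with the weights $b_1,b_1,-b_1$. In row $i$, replace the entry $a_{i1}$ by the three entries
$$
a_{i1}+\xi_i,\qquad a_{i1}+\eta_i,\qquad-a_{i1}-\xi_i-\eta_i,
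$$
and use the modified first row for all three stages.

The new matrix has the form $\tilde a=EC$, where $E$ repeats the first row three times and $CE=a$. Thus $\det(I+z\tilde a)=Q$. From $\tilde w=\tilde b-zC^TE^T\tilde w$ and $E^T\tilde b=b$ we get $E^T\tilde w=w$. In particular $R$ is unchanged. The same equation shows that $w_1$ is replaced by
$$
w_1-z\xi^Tw,\qquad w_1-z\eta^Tw,\qquad-w_1+z(\xi+\eta)^Tw .
$$
The new Gramian is therefore $G-2z^2(\xi^Tw)(\eta^Tw)/b_1=(1-R^2)/(2z)$. ∎

Let $\delta_d$ be the error of best uniform approximation of $e^{-\lambda}$ on $[0,\infty)$ by rational functions with numerator and denominator of degree at most $d$. Gonchar and Rakhmanov [7] proved that $\delta_d^{1/d}\to\Lambda$, where $\Lambda=1/9.289\ldots$ is Halphen's constant.

**Theorem 3.10.** *As $S\to\infty$, there are schemes with at most $S$ stages and exactly one negative weight such that*
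$$
\operatorname{err}_\alpha\le\operatorname{err}_0\le(\Lambda+o(1))^S\qquad\text{for all }\alpha\ge0.
$$
*Conversely, every discretization with at most $S$ stages and nonzero weights satisfies $\operatorname{err}_0\gtrsim\delta_S=(\Lambda+o(1))^S$.*

*Proof.* For the lower bound we may assume $\operatorname{err}_0\le\nu/(2\nu+2)$. Then (3) and (5) give first $\nu/(\nu+G)\ge\nu/(2\nu+2)$ and then $|R-e^{-\lambda}|\lesssim\operatorname{err}_0$ on $[0,\infty)$. Since $R$ has degree at most $S$, the bound follows.

For the upper bound we correct a nearly best approximation at the origin. Let $d=S-5$ be large. Let $\rho=p/q$, in lowest terms and of degree at most $d$, approximate $e^{-\lambda}$ on $[0,\infty)$ within $2\delta_d$. Below, $C$ denotes absolute constants.

Choose $t\in[0,1]$ at distance at least $1/(2d+2)$ from all zeros of $q$. Normalize $q(t)=1$ and put $h=(2d+2)^{-2}$. Factoring $q$ shows that $\frac12\le|q|\le2$ on the disc $|z-t|\le h$.

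Let $T$ be the Taylor polynomial of $e^{-z}$ at $t$ of degree $d$. On $[t,t+h/2]$, the function $T-e^{-z}$ and its first two derivatives are bounded by $h^{d-1}\le\delta_d$. Hence $|p-qT|\le6\delta_d$ on this interval. Apply Markov's inequality to the polynomial $p-qT$, of degree at most $2d$, and Cauchy's estimates to $1/q$. It follows that the first two derivatives of $\rho-e^{-z}$ are $\lesssim d^C\delta_d$ on $[t,t+h/2]$.

Let $p_2$ be the quadratic Taylor polynomial at $0$ of $(1+z)^2(e^t\rho(z+t)-e^{-z})$. Its coefficients are $\lesssim d^C\delta_d$. Put
$$
R(z)=e^t\rho(z+t)-\frac{p_2(z)}{(1+z)^2}.
$$
Then $R(z)-e^{-z}=O(z^3)$, and
$$
|R(\lambda)-e^{-\lambda}|\lesssim d^C\delta_d\min\{1,\lambda\},\qquad\lambda\ge0 .
$$
Here the derivative bound is used for $\lambda\le h/2$ and the uniform bound for $\lambda\ge h/2$.

The function $R$ is bounded on $[0,\infty)$ and has a denominator of degree at most $d+2$ without zeros there. Lemma 3.5(b) with $G=\varphi^2$ realizes $R$ with at most $d+3$ stages. Lemma 3.9 then gives a scheme with at most $S$ stages and the Gramian $(1-R^2)/(2z)$. For this Gramian, $|G-G_*|\lesssim d^C\delta_d$ on $[0,\infty)$. For large $d$ we may apply (6), and the claim follows. ∎

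## 4 Examples

The lower bounds do not require a specially constructed operator or a nonsmooth desired state. Consider the equation from the numerical example of [5],
$$
y_t-y_{xx}=u\ \text{ in }(0,1)\times(0,1],\qquad y_x(0,t)=y_x(1,t)=0, \tag{18}
$$
with $H=L^2(0,1)$. The data $\sqrt2\cos(\pi x)$ used there excite only one eigenvalue. We take $v=0$ and $y_D(x)=x$ instead.

**Theorem 4.1.** *For problem (1) with equation (18), $v=0$ and $y_D(x)=x$, every time discretization of class $\kappa$ with at most $S$ stages satisfies*
$$
\|y_N-y(1)\|_{L^2(0,1)}\gtrsim S^{-7/2}\exp\big(-\pi\sqrt{7\kappa S/2}\big).
$$
*For large $S$, some discretization of class $\kappa$ with at most $S$ stages has an error $\lesssim S^{-5/8}\exp(-\pi\sqrt{7\kappa S/2})$.*

*Proof.* The eigenvalues are $\lambda_j=\pi^2j^2$, $j\ge0$. The coefficient of $y_D$ is $1/2$ for $j=0$, $-2\sqrt2/\lambda_j$ for odd $j$, and zero otherwise. Take $\alpha=3/4$, so that $\gamma=7/4$ and $\sigma=\pi\sqrt{7\kappa S/2}$. We may assume that the error is finite.

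Apply Lemma 3.2 with $L=(32\pi(S+1))^2$. Write $D=p/q$ in lowest terms. The set $\mathcal I$, with the poles of $D$ included, is the subset of $[L,U]$ on which $U^7p^4-\lambda^7q^4>0$. So it consists of at most $8S+8$ intervals.

For any interval $\mathcal J\subset[L,U]$, comparison with an integral gives
$$
\sum_{j\text{ odd},\ \lambda_j\in\mathcal J}\frac1j\ \ge\ \frac14\int_{\mathcal J}\frac{d\lambda}\lambda-\frac\pi{\sqrt L}.
$$
The corresponding sum over $\mathcal I$ is therefore at least $\frac12-\frac14$. By Lemma 3.2,
$$
\|y_N-y(1)\|^2\ge\sum_{j\text{ odd},\ \lambda_j\in\mathcal I}\frac{8\,\Delta_1(\lambda_j)^2}{\lambda_j^2}
\gtrsim U^{-7/2}\sum_{j\text{ odd},\ \lambda_j\in\mathcal I}\frac1j\gtrsim U^{-7/2}.
$$
Since $U^{-7/4}\asymp S^{-7/2}e^{-\sigma}$, this is the lower bound.

For the upper bound take the scheme of Theorem 3.7 and put $\varepsilon=S^{-7/8}e^{-\sigma}$. By (3) and (5), $|\Delta_1(\lambda)|\lesssim\min\{1,\varepsilon(1+\lambda)^{3/4}\}$. The squared error is thus
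$$
\lesssim\varepsilon^2+\sum_{j\ge1}\min\{j^{-4},\varepsilon^2/j\}\lesssim\varepsilon^2\log(1/\varepsilon)\lesssim S^{-5/4}e^{-2\sigma}. \qquad∎
$$

For the same problem, the schemes of Theorem 3.10 converge geometrically.

**Remark 4.2.** The modification in Lemma 3.9 is explicit. For the two-stage Radau IIA scheme we have
$$
Q=1+\tfrac23z+\tfrac16z^2,\qquad Qw=\big(\tfrac34,\ \tfrac14+\tfrac z6\big)^T,\qquad \frac{1-R^2}{2z}-G=\frac{z^3}{72\,Q^2}.
$$
The choice $\xi=(\frac1{12},0)^T$, $\eta=(\frac16,-\frac12)^T$ gives the tableau
$$
\begin{array}{c|rrrr}
1/3&1/2&7/12&-2/3&-1/12\\
1/3&1/2&7/12&-2/3&-1/12\\
1/3&1/2&7/12&-2/3&-1/12\\
1&3/4&1/4&-1/4&1/4\\\hline
&3/4&3/4&-3/4&1/4
\end{array}
$$
Without control it reduces to Radau IIA. With independent stage controls its Gramian is exactly $(1-R^2)/(2z)$.

## 5 Conclusions and Outlook

For problem (1) we found, up to constant factors, the smallest worst-case terminal error of algebraically stable discretizations and of discretizations with positive weights. Both are root-exponential in the total number of stages. With one negative weight, the solution of the discrete optimality system can converge at the rate of best rational approximation of the exponential.

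The schemes that attain the bounds are constructed as single steps with large tableaux. We make no claim about their conditioning or their order for nonlinear problems. It remains open how close the classical collocation schemes on geometric meshes come to the bound for $\kappa=1$. Control operators that do not commute with $A$ need a separate analysis. So do fixed spatial discretizations, whose spectrum is bounded.

## A Proof of Lemma 3.6

We have $e^{-z}=(1-\tanh\frac z2)/(1+\tanh\frac z2)$. The idea is to approximate $\tanh\frac z2$ by a rational function $Z$ with nonnegative real part in the right half-plane. For this we damp the partial fraction expansion with a maximally flat filter of Herrmann's type [12].

**1. The filter.** Let $L=10n$ and
$$
\xi(z)=\frac{L^2}{L^2-z^2},\qquad\chi(z)=\sum_{j=n}^{2n}\binom{2n}j\xi^j(1-\xi)^{2n-j}.
$$
The function $\chi$ is even, with $\chi(0)=1$ and $\chi(\infty)=0$. Its only poles are $\pm L$, of order at most $2n$. So $\chi(z)=\chi_-(z)+\chi_-(-z)$, where $\chi_-$ is the principal part at $-L$.

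For real $y$ we have $0<\xi(iy)\le1$, and the binomial theorem gives
$$
0\le\chi(iy)\le\Big(\frac{2L}y\Big)^{2n},\qquad0\le1-\chi(iy)\le4^n\Big(\frac{y^2}{L^2+y^2}\Big)^{n+1}. \tag{19}
$$

With $y_k=(2k+1)\pi$, $k\in\mathbb Z$, define
$$
Z(z)=1-2\chi_-(z)+2\sum_{|y_k|\le4L}\frac{\chi(iy_k)}{z-iy_k}.
$$
This is a real rational function of degree at most $2n+4L/\pi+1\le16n$. The sum is odd, so $Z(z)+Z(-z)=2(1-\chi(z))$. In particular $Z(0)=0$, and $\operatorname{Re}Z(iy)=1-\chi(iy)$ away from the poles.

The function $1-2\chi_-$ is bounded and holomorphic in the right half-plane and has nonnegative real part on the imaginary axis. Each term of the sum has nonnegative real part for $\operatorname{Re}z>0$. Hence $\operatorname{Re}Z\ge0$ for $\operatorname{Re}z>0$.

**2. An error formula.** Let $g(z)=\chi(z)/(e^z+1)$, and let $\Pi$ be its principal part at $L$. Since $g(z)+g(-z)=\chi(z)$, its principal part at $-L$ is $\chi_-(z)-\Pi(-z)$. Its residue at $iy_k$ is $-\chi(iy_k)$.

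On the circles $|z|=2\pi k$ we have $g=O(k^{-2})$ as $k\to\infty$. So $g$ is the sum of its principal parts. With $\tanh\frac z2=1-2/(e^z+1)$ this gives
$$
\frac12\Big(Z(z)-\tanh\frac z2\Big)=\frac{1-\chi(z)}{e^z+1}+\Pi(z)-\Pi(-z)-\sum_{|y_k|>4L}\frac{\chi(iy_k)}{z-iy_k}. \tag{20}
$$

**3. The estimate of the error.** Let $\Gamma$ be the union of the disc $|z|\le1$, the circle $|z-L|=L/2$ and the set $[0,\infty)\setminus(L/2,3L/2)$. On $\Gamma$ we have
$$
|z\pm L|\ge L/2,\qquad|\xi|\le2,\qquad|1-\xi|\le\min\{3,\,2|z|^2/L^2\},\qquad|e^z+1|\gtrsim e^{\operatorname{Re}z}.
$$
We show that each term on the right of (20) is $\lesssim e^{-n}$ on $\Gamma$.

- The binomial sum for $1-\chi$ gives $|1-\chi|\le25^n$ and $|1-\chi|\le12^n(2|z|^2/L^2)^n\le(|z|/(2n))^{2n}$. On the circle use the first bound and $\operatorname{Re}z\ge5n$. Elsewhere use the second bound, together with $(\lambda/(2n))^{2n}e^{-\lambda}\le e^{-2n}$ for $\lambda\ge0$.
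- On the circle $|\zeta-L|=L/4$ we have $|\xi|+|1-\xi|\le6$, so $|g|\lesssim36^ne^{-15n/2}\le e^{-n}$. Cauchy's formula over this circle gives $|\Pi(\pm z)|\lesssim e^{-n}$.
- In the last sum $|z-iy_k|\ge|y_k|/2$. By (19) the sum is $\lesssim4^{-n}\sum_{y_k>4L}(4L)^2y_k^{-3}\lesssim4^{-n}$.

The left side of (20) is holomorphic in $|z-L|\le L/2$, so the bound extends to that disc by the maximum principle. The left side also vanishes at $0$. Schwarz's lemma on the unit disc now gives
$$
|Z(\lambda)-\tanh(\lambda/2)|\lesssim e^{-n}\min\{1,\lambda\}\quad(\lambda\ge0),\qquad\vartheta:=2Z'(0)=1+O(e^{-n}).
$$

**4. The functions $R$ and $m$.** Write $\tilde R=(1-Z)/(1+Z)=\tilde P/\tilde Q$ in lowest terms, with $\tilde Q(0)=1$. By step 1, $|\tilde R|\le1$ in the right half-plane. So all zeros of $\tilde Q$ lie in $\operatorname{Re}z<0$, and $\deg\tilde P\le\deg\tilde Q\le16n$. Moreover $\tilde R(0)=1$, $\tilde R'(0)=-\vartheta$, and
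$$
|\tilde R(\lambda)-e^{-\lambda}|\le2|Z(\lambda)-\tanh(\lambda/2)|,\qquad\lambda\ge0.
$$

The even polynomial $\tilde Q(z)\tilde Q(-z)-\tilde P(z)\tilde P(-z)$ is nonnegative on the imaginary axis. By spectral factorization it equals $\tilde N(z)\tilde N(-z)$ for a real polynomial $\tilde N$ with $\deg\tilde N\le\deg\tilde Q$. So $\tilde R$ and $\tilde m=\tilde N/\tilde Q$ satisfy (8). By (19),
$$
|\tilde m(iy)|^2=1-|\tilde R(iy)|^2=\frac{4\operatorname{Re}Z(iy)}{|1+Z(iy)|^2}\le\left|\frac{2iy}{L+iy}\right|^{2n+2}.
$$
Thus $\tilde m=O(z^{n+1})$ at $0$. Apply the maximum principle in the right half-plane to $\tilde m$ and to $\tilde m(z)\,((L+z)/(2z))^{n+1}$. This gives
$$
|\tilde m(\lambda)|\le\min\{1,(\lambda/(5n))^{n+1}\}\le\min\{1,(\lambda/(5n))^n\},\qquad\lambda\ge0.
$$

Finally put $R(z)=\tilde R(z/\vartheta)$, $m(z)=\tilde m(z/\vartheta)$ and $Q(z)=\tilde Q(z/\vartheta)$. Then $R'(0)=-1$. For large $n$ we have $5\vartheta\ge e$ and $|e^{-\lambda/\vartheta}-e^{-\lambda}|\lesssim e^{-n}\lambda e^{-\lambda/2}$. Both bounds in (11) follow. ∎
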